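\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Example}{Example}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\mrank}{\operatorname{mrank}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Low-rank Tensor Perturbation Analysis in All Cross Norms\\ with Sharp Dependence on the Order}
\author{Claude}
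\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a low-rank tensor of order $d$ under an arbitrary additive perturbation, when each mode carries an arbitrary norm. Over the complex field, the error in the largest cross norm is at most a constant times the perturbation in the smallest cross norm. The constant depends only on the rank, and not on the order, the dimensions, the norms or the conditioning of the signal. The key result is a comparison inequality: if every matricization of a complex tensor has rank at most $r$, then its projective norm is at most $(9r)^{7r}$ times its injective norm. For real tensors of rank $r$ the inequality holds with an extra factor $d^{(r-1)/2}$, and this power of $d$ is optimal. We obtain minimax lower bounds with matching dependence on $d$, and consequences for the entrywise maximum norm, for total variation distance and for Schatten-$q$ norms of sums of Kronecker products.
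\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X_1,\dots,X_d$ be nonzero finite-dimensional normed spaces over $\bbF\in\{\bbR,\bbC\}$. A tensor $\T\in X_1\otimes\cdots\otimes X_d$ has the \emph{injective} and \emph{projective} norms
\[
\|\T\|_\eps=\max_{f_i\in X_i^*,\ \|f_i\|\le1}|(f_1\otimes\cdots\otimes f_d)(\T)|,
\qquad
\|\T\|_\pi=\inf\Big\{\sum_j\prod_{i}\|x_{ij}\|:\ \T=\sum_j\bigotimes_{i}x_{ij}\Big\}.
\]
A \emph{cross norm} is any norm $\|\cdot\|_\alpha$ with $\|\cdot\|_\eps\le\|\cdot\|_\alpha\le\|\cdot\|_\pi$. For two Euclidean factors the extremes are the spectral and nuclear norms, and the Schatten norms lie between them. Other choices of the $X_i$ give the entrywise $\ell_q$ norms of an array and the Schatten-$q$ norms of a matrix with $d$ Kronecker factors.

Suppose we observe $\B=\A+\Z$, where $\A$ has low rank and $\Z$ is a perturbation. For matrices, Luo, Han and Zhang \cite{LHZ} proved that the rank-$r$ truncated SVD has Schatten-$q$ error at most $3\|\Z_{\max(r)}\|_q$, where $\Z_{\max(r)}$ is the best rank-$r$ approximation of $\Z$, and that this rate is minimax optimal. Their bound needs no singular value gap. In particular, the nuclear norm of the error is at most $3r$ times the spectral norm of $\Z$. The strongest norm of the error is thus controlled by the weakest norm of the perturbation, at a price that involves only the rank.

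We ask whether this remains true for tensors. The basic obstacle is that the terms of a rank-$r$ decomposition can be arbitrarily larger than their sum \cite{dSL}. Tensor perturbation results therefore commonly assume a strong or well-conditioned signal; see \cite{LRYZ} for the Tucker format and \cite{EDL} for the canonical polyadic (CP) format. We make no such assumption. Write $\rank(\T)$ for the CP rank and $\mrank(\T)$ for the largest rank of a matricization of $\T$, so that $\mrank(\T)\le\rank(\T)$. Our signal class is
\[
\cL_r=\{\T:\mrank(\T)\le r\}\ \text{ if }\bbF=\bbC,
\qquad
\cL_r=\{\T:\rank(\T)\le r\}\ \text{ if }\bbF=\bbR .
\]

Two bounds are immediate for $\A\in\cL_r$. If $\widehat\A$ is a best approximation of $\B$ from $\cL_r$ in the norm $\|\cdot\|_\alpha$, then
\begin{equation}\label{eq:naive1}
\|\widehat\A-\A\|_\alpha\le2\|\Z\|_\alpha .
\end{equation}
If it is a best approximation in $\|\cdot\|_\eps$, then expanding the error one mode at a time (see \eqref{eq:auerbach} below) gives
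\begin{equation}\label{eq:naive2}
\|\widehat\A-\A\|_\alpha\le2(2r)^{d-1}\|\Z\|_\eps .
\end{equation}
Both right-hand sides can exceed $\|\Z\|_\eps$ by a factor exponential in $d$. Our main result removes this factor.

\begin{Theorem}\label{th:main}
Let $\B=\A+\Z$ with $\A\in\cL_r$ and $\|\Z\|_\eps\le\xi$. Let $\widehat\A\in\cL_r$ satisfy $\|\B-\widehat\A\|_\eps\le\xi$. Then, for every cross norm,
\begin{equation}\label{eq:main}
\|\widehat\A-\A\|_\alpha\le
\begin{cases}
2(18r)^{14r}\,\xi, & \bbF=\bbC,\\[2pt]
2(18r)^{14r}\,d^{\,r-1/2}\,\xi, & \bbF=\bbR .
\end{cases}
\end{equation}
\end{Theorem}

A best approximation of $\B$ from $\cL_r$ in $\|\cdot\|_\eps$ qualifies with $\xi=\|\Z\|_\eps$. Over $\bbC$ it always exists, since $\cL_r$ is closed. The complex bound also applies to real data, provided the perturbation is tested against complex functionals.

Theorem \ref{th:main} rests on a \emph{cross norm comparison bound}, Theorem \ref{th:compare}. Over $\bbC$, it states that all cross norms are equivalent on $\cL_r$, uniformly in the order and in the spaces $X_i$. Without a rank restriction, the ratio of the projective and injective norms grows exponentially with the order; see \cite{AMH}. The usual rank-dependent comparisons are also exponential in $d$, both for Euclidean factors \cite{Hu,LNSU} and for $\ell_\infty$ factors \cite{GPY}. The closest published result that we know is due to Eisenmann and Uschmajew \cite{EU}: the Frobenius norm of a real rank-two tensor is at most $\sqrt e$ times its spectral norm, at every order. Our argument covers every rank and uses no inner product.

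The dependence on $d$ in \eqref{eq:main} is optimal over both fields. For fixed $r$, the minimax error is of order $\xi$ over $\bbC$, whatever the norms. It is of order $d^{r-1/2}\xi$ for real $\ell_1$ factors. We do not determine the optimal dependence on $r$, but we show that it is not polynomial over $\bbC$.

The freedom to choose the norms has several consequences. Every bounded low-rank array is a combination of bounded rank-one arrays with bounded total weight. The total variation distance between two mixtures of product distributions is detected by the characteristic function of one additive statistic. Every Schatten-$q$ norm of a short sum of Kronecker products is detected by one Kronecker product. The constants in these statements do not depend on $d$.

Section \ref{sec:notation} fixes notation. Section \ref{sec:proof} proves Theorems \ref{th:main} and \ref{th:compare}, and Section \ref{sec:lower} gives the lower bounds. Section \ref{sec:app} treats the particular norms just mentioned. Section \ref{sec:disc} discusses extensions and open questions.

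\subsection{Notation and Preliminaries}\label{sec:notation}

Let $[d]=\{1,\dots,d\}$. A matricization of $\T$ is the matrix obtained by using the modes in some $S\subseteq[d]$ as rows and the other modes as columns. Both $\rank$ and $\mrank$ are subadditive, so $\cL_r-\cL_r\subseteq\cL_{2r}$. Tensor factors are always placed in their natural modes. A tensor of order zero is a scalar, and both of its norms equal its modulus.

To \emph{contract} mode $i$ with $f\in X_i^*$ is to apply $f$ in that mode. We denote the result by $f(\T)$. Clearly $\|f(\T)\|_\eps\le\|f\|\,\|\T\|_\eps$ and $\|\T\otimes\T'\|_\pi\le\|\T\|_\pi\|\T'\|_\pi$.

We use two classical results. \emph{Auerbach's lemma} \cite{LT} states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Together with the Hahn--Banach theorem, it shows that if the mode-$i$ matricization of $\T$ has rank $s$, then
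\begin{equation}\label{eq:auerbach}
\T=\sum_{a=1}^{s}e_a\otimes f_a(\T)\qquad\text{with } e_a\in X_i,\ f_a\in X_i^*,\ \|e_a\|=\|f_a\|=1 .
\end{equation}
\emph{Markov's inequality} \cite{BE} states that a polynomial $P$ of degree at most $n$ satisfies
\begin{equation}\label{eq:markov}
\max_{[0,1]}\|P'\|\le2n^2\max_{[0,1]}\|P\| .
\end{equation}
It extends from real coefficients to coefficients in any normed space by composing with real-linear functionals.

A \emph{split algebra} is a finite-dimensional commutative unital $\bbF$-algebra $\fA$ in which every maximal ideal is the kernel of a \emph{character}, that is, of a unital homomorphism $\chi:\fA\to\bbF$. Over $\bbC$ the last condition is automatic. Quotients of split algebras are split, and an element is invertible exactly when no character vanishes on it. For $\bx\in X\otimes\fA$, applying $f\in X^*$ to the first factor gives $f(\bx)\in\fA$, and applying $\chi$ to the second gives $\chi(\bx)\in X$.

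Given $\bx_i\in X_i\otimes\fA$ and a linear functional $\lambda$ on $\fA$, define the tensor $\T=\lambda(\bx_1\cdots\bx_d)$ by
\[
(f_1\otimes\cdots\otimes f_d)(\T)=\lambda\big(f_1(\bx_1)\cdots f_d(\bx_d)\big).
\]
We say that $\T$ has \emph{length at most $r$} if it has such a representation with $\fA$ split and $\dim\fA\le r$. Each single-mode matricization then has rank at most $r$. Taking $\fA=\bbF^r$ shows that the length is at most the CP rank. For $g\in\fA$, the functional $a\mapsto\lambda(ga)$ vanishes on the ideal $\operatorname{Ann}(g)=\{a:ga=0\}$. Passing to the quotient shows that, for any $S\subseteq[d]$,
\begin{equation}\label{eq:drop}
\lambda\Big(g\prod_{i\notin S}\bx_i\Big)\ \text{ has length at most }\dim(g\fA).
\end{equation}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

We state the comparison bound, deduce Theorem \ref{th:main} from it and give an example. The comparison bound is proved in Section \ref{sec:compare}.

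\begin{Theorem}[A cross norm comparison bound]\label{th:compare}
For all $d$, all spaces $X_1,\dots,X_d$ and all $\T\in\cL_r$,
\[
\|\T\|_\pi\le\Gamma_r\|\T\|_\eps,\qquad
\Gamma_r=\begin{cases}(9r)^{7r}, & \bbF=\bbC,\\ (9r)^{7r}\,d^{(r-1)/2}, & \bbF=\bbR .\end{cases}
\]
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{th:main}]
The tensor $\D=\widehat\A-\A$ lies in $\cL_{2r}$, and $\|\D\|_\eps\le\|\widehat\A-\B\|_\eps+\|\Z\|_\eps\le2\xi$. Hence $\|\D\|_\alpha\le\|\D\|_\pi\le2\Gamma_{2r}\xi$.
\end{proof}

\begin{Example}
Let each $X_i$ be $\bbC^{n\times n}$ with the spectral norm, and let the $n^d\times n^d$ matrix $\A$ be a sum of $r$ Kronecker products. As a matrix, $\A$ may have full rank. Let $\Z$ have independent standard Gaussian entries, so that its spectral norm is of order $n^{d/2}$.

Here $\|\Z\|_\eps$ is the maximum of $|u^*\Z v|$ over unit vectors $u,v$ that are $d$-fold Kronecker products. Restricting each of the $2d$ factors to a $1/(4d)$-net loses at most a factor of two and leaves at most $(12d)^{4nd}$ pairs. A union bound gives $\|\Z\|_\eps=O(\sqrt{nd\log(2d)})$ with high probability. For fixed $r$, Theorem \ref{th:main} bounds the spectral norm error by $O(\sqrt{nd\log(2d)})$, whereas \eqref{eq:naive1} and \eqref{eq:naive2} are exponential in $d$.
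\end{Example}

\subsection{Proof of Theorem \ref{th:compare}}\label{sec:compare}

The first two lemmas reduce the theorem to tensors of bounded length. They follow an idea of Draisma and Kuttler \cite{DK}, who used contractions to control matricization ranks through boundedly many modes. Representations by commuting matrices also appear in algebraic complexity theory \cite{BT}. We give the proofs in full.

\begin{Lemma}\label{lm:contract}
Let $V\subseteq\bigotimes_{i\in P}X_i$ be a subspace of dimension $r\ge1$. There are a set $P_0\subseteq P$ with $|P_0|\le r-1$ and functionals $z_i\in X_i^*$ such that contracting each mode $i\in P\setminus P_0$ with $z_i$ is injective on $V$.
\end{Lemma}

\begin{proof}
For $I\subseteq P$ and $z=(z_i)_{i\in P}$, let $C_{I,z}$ be the map on $V$ that contracts the modes outside $I$. Let $\kappa(I)$ be its largest rank over all $z$. There is a nonempty Zariski open set $\Omega$ on which these maxima are attained for all $I$. We have $\kappa(\emptyset)=1$, so it suffices to show that $\kappa(I)<r$ implies $\kappa(I\cup\{i\})>\kappa(I)$ for some $i$.

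Suppose that $\kappa(I\cup\{i\})=\kappa(I)$ for all $i$. For $z\in\Omega$, the inclusion $\ker C_{I\cup\{i\},z}\subseteq\ker C_{I,z}$ is then an equality, and its left side does not involve $z_i$. So two points of $\Omega$ that differ in one coordinate give the same $\ker C_{I,z}$.

Fix $z\in\Omega$. The set of $z'$ for which all coordinatewise mixtures of $z$ and $z'$ lie in $\Omega$ is Zariski open and contains $z$, so it is dense. Every $v\in\ker C_{I,z}$ is annihilated by $C_{I,z'}$ for these $z'$, and hence for all $z'$. Thus $v=0$ and $\kappa(I)=r$.
\end{proof}

\begin{Lemma}\label{lm:structure}
Let $\bbF=\bbC$ and $\mrank(\T)=r\ge1$. There is a set $S$ of at most $4r$ modes such that every tensor obtained from $\T$ by contracting all modes in $S$ has length at most $r$.
\end{Lemma}

\begin{proof}
Take a matricization of rank $r$. Apply Lemma \ref{lm:contract} to its column space, and then to the row space of the contracted matrix. This gives disjoint sets $P_0,Q_0$, each of size less than $r$, and functionals $z=(z_i)_{i\in N}$ on the set $N$ of remaining modes, with the following property. If $H(f)$ denotes the matrix with row modes $P_0$ and column modes $Q_0$ obtained by contracting with $f=(f_i)_{i\in N}$, then $H(z)$ has rank $r$.

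Write $H(z)=UV^\top$, where $U$ and $V$ have $r$ columns. Placing $H(f)$ beside or below $H(z)$ cannot increase the rank, because $\mrank(\T)=r$. Therefore $H(f)=UM(f)V^\top$, where the $r\times r$ matrix $M(f)$ is multilinear in $f$ and $M(z)=\mathrm{Id}$.

For $I\subseteq N$, let $f^I$ agree with $f$ on $I$ and with $z$ elsewhere. For disjoint $I,J\subseteq N$, the matricization with row modes $P_0\cup I$ shows that
\[
\begin{bmatrix}\mathrm{Id}&M(f^J)\\ M(f^I)&M(f^{I\cup J})\end{bmatrix}
\]
has rank at most $r$. Its Schur complement vanishes, so $M(f^{I\cup J})=M(f^I)M(f^J)$. Put $M_i(f_i)=M(f^{\{i\}})$. Then $M(f)=\prod_{i\in N}M_i(f_i)$, and matrices belonging to different modes commute.

Let $N_1$ be the set of modes $i$ for which the range of $M_i$ contains matrices $a_i,b_i$ with $a_ib_i\ne b_ia_i$. For generic $v,w\in\bbC^r$, the matrix
\[
\big(w^\top a_ib_jv-w^\top b_ja_iv\big)_{i,j\in N_1}
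\]
is diagonal and invertible. It is a difference of two matrices of rank at most $r$, so $|N_1|\le2r$.

Set $S=P_0\cup Q_0\cup N_1$. Contracting these modes leaves a multilinear form $a^\top\prod_{i\notin S}M_i(f_i)\,b$ with $a,b\in\bbC^r$. The matrices $M_i(f_i)$ with $i\notin S$ generate a commutative unital algebra. The functional $g\mapsto a^\top gb$ vanishes on the ideal $\{g:gb=0\}$, whose codimension is at most $r$. The quotient gives the required representation.
\end{proof}

The next lemma describes the geometry near a rank-one tensor. Put
\[
\omega=1\ \text{ if }\bbF=\bbC,\qquad \omega=\sqrt d\ \text{ if }\bbF=\bbR .
\]
Fix $p_i\in X_i$ and $\varphi_i\in X_i^*$ with $\|p_i\|=\|\varphi_i\|=\varphi_i(p_i)=1$, and define
\[
\Psi=\Big\{\psi=(\psi_i)_i:\ \psi_i\in X_i^*,\ \ \psi_i(p_i)=0,\ \ \sum_i\big(\|\varphi_i+\psi_i\|-1\big)\le1\Big\}.
\]
Each summand is nonnegative and convex in $\psi_i$, and it vanishes at zero. So $\Psi$ is compact, convex and closed under setting coordinates to zero. Moreover, $\prod_i\|\varphi_i+\psi_i\|\le e$ on $\Psi$. For $u=(u_i)_i$ with $u_i\in\ker\varphi_i$, and for a set $S$ of modes, let
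\[
\psi(u)=\sum_i\psi_i(u_i),\qquad
\|u\|_\Psi=\max_{\psi\in\Psi}|\psi(u)|,\qquad
W_S(u)=\sum_{i\in S}u_i\otimes\bigotimes_{j\in S\setminus\{i\}}p_j .
\]

\begin{Lemma}\label{lm:tangent}
We have $\frac12\max_i\|u_i\|\le\|u\|_\Psi\le2\sum_i\|u_i\|$ and $\|W_S(u)\|_\pi\le14\,\omega\|u\|_\Psi$.
\end{Lemma}

\begin{proof}
Let $f$ be a unit functional with $f(u_i)=\|u_i\|$. The tuple whose only nonzero coordinate is $\psi_i=(f-f(p_i)\varphi_i)/2$ lies in $\Psi$, which gives the lower bound. The upper bound follows from $\psi_i(u_i)=(\varphi_i+\psi_i)(u_i)$ and $\|\varphi_i+\psi_i\|\le2$.

For the last claim, normalize so that $\|u\|_\Psi=1/8$. Grouping the numbers $\psi_i(u_i)$ by the signs of their real parts, and then of their imaginary parts, gives
\begin{equation}\label{eq:abs}
\sum_i|\psi_i(u_i)|\le4\|u\|_\Psi=\tfrac12\qquad(\psi\in\Psi).
\end{equation}
Take scalars $\zeta_i$ of modulus one, and unit functionals $f_i$ with
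\[
f_i(p_i+\zeta_iu_i)=\|p_i+\zeta_iu_i\|=:1+a_i .
\]
Applying $\varphi_i$ shows that $a_i\ge0$. Since $\|u_i\|\le1/4$, we have $f_i(p_i)\ne0$. Put $\psi_i=f_i/f_i(p_i)-\varphi_i$ and $b_i=\|\varphi_i+\psi_i\|-1\ge0$. Then
\[
|1+\zeta_i\psi_i(u_i)|=(1+a_i)(1+b_i),\qquad\text{so}\qquad|\psi_i(u_i)|\ge a_i+b_i .
\]
Let $b=\max\{1,\sum_ib_i\}$. By convexity $\psi/b\in\Psi$, so \eqref{eq:abs} gives $\sum_i(a_i+b_i)\le b/2$. This forces $b=1$ and $\sum_ia_i\le1/2$. Consequently $\prod_{i\in S}\|p_i+\zeta_iu_i\|\le\sqrt e$.

Over $\bbC$, let $\zeta$ be uniform on the unit circle. Over $\bbR$, let the $\zeta_i$ be independent uniform signs. In the two cases, respectively,
\[
W_S(u)=\bbE\Big[\bar\zeta\,\bigotimes_{i\in S}(p_i+\zeta u_i)\Big],
\qquad
W_S(u)=\bbE\Big[\Big(\sum_{j\in S}\zeta_j\Big)\bigotimes_{i\in S}(p_i+\zeta_iu_i)\Big].
\]
Thus $\|W_S(u)\|_\pi\le\omega\sqrt e$, and $8\sqrt e<14$.
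\end{proof}

The last lemma is a form of Newton's interpolation formula. Each factor of a product either contributes a small scalar or lowers the length.

\begin{Lemma}\label{lm:newton}
Let $\fA\neq0$ be a split algebra of dimension at most $r$. Let $a_1,\dots,a_k\in\fA$ satisfy $|\chi(a_l)|\le\delta$ for all $l$ and all characters $\chi$. Then
\[
a_1\cdots a_k=\sum_{J\subseteq[k],\ |J|<r}c_Jg_J,\qquad g_J=\prod_{l\in J}(a_l-t_{l,J}),
\]
with scalars $|c_J|\le\delta^{k-|J|}$ and $|t_{l,J}|\le\delta$, and with $\dim(g_J\fA)\le r-|J|$.
\end{Lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. Given a term $g_J\ne0$, choose a character $\chi$ that vanishes on the proper ideal $\operatorname{Ann}(g_J)$. Put $t=\chi(a_{k+1})$ and write
\[
g_Ja_{k+1}=t\,g_J+g_J(a_{k+1}-t).
\]
The ideal $(a_{k+1}-t)\fA+\operatorname{Ann}(g_J)$ lies in $\ker\chi$. Hence $g_J(a_{k+1}-t)\fA$ is a proper subspace of $g_J\fA$. If $g_J=0$, use the same identity with $t=0$. A term that acquires $r$ factors is zero and can be discarded.
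\end{proof}

We now prove the main estimate. The characters of $\fA$ give at most $r$ rank-one tensors $\bigotimes_i\chi(\bx_i)$. We select a block of modes on which these tensors are close to one another, and remove the whole block at a cost that does not involve its size, apart from $\omega$.

\begin{Proposition}\label{pr:length}
If $\T$ has order at most $d$ and length at most $r$, where $r\ge1$, then
\[
\|\T\|_\pi\le\big(\omega(130r)^3\big)^{r-1}\|\T\|_\eps .
\]
\end{Proposition}

\begin{proof}
We keep $d$, and hence $\omega$, fixed and use induction on $r$. The claim is trivial for scalars. It is also trivial for $r=1$, since $\T$ then has rank at most one. Let $r\ge2$, normalize so that $\|\T\|_\eps=1$, and write $\T=\lambda(\prod_i\bx_i)$ with $\dim\fA\le r$. Set
\[
\Lambda=\omega(130r)^3,\qquad\delta=\frac1{200\,\omega r},\qquad\eta=\frac\delta4,\qquad L=175r^2 .
\]
By the induction hypothesis,
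\begin{equation}\label{eq:IH}
\|\T'\|_\pi\le\Lambda^{j-1}\|\T'\|_\eps\quad\text{if $\T'$ has order at most $d$ and length at most $j$, where $1\le j<r$.}
\end{equation}
Fix a character $\chi_0$. Choose unit vectors $p_i$ with $\chi_0(\bx_i)\in\bbF p_i$, and unit functionals $\varphi_i$ with $\varphi_i(p_i)=1$.

\medskip\noindent\emph{Step 1: a single separating mode.}
Suppose that for some mode $i$ and some character $\chi$, the vectors $x=\chi(\bx_i)$ and $v=x-\varphi_i(x)p_i$ satisfy $\|v\|\ge\eta|\varphi_i(x)|$. We claim that every unit functional $f\in X_i^*$ splits as
\[
f=f'+f'',\qquad f'(x)=0,\qquad f''(p_i)=0,\qquad\|f'\|+\|f''\|\le5/\eta .
\]
If $x=0$, take $f'=f$. Otherwise $v\ne0$ and $\|x\|\le(1+1/\eta)\|v\|$. Choose a unit functional $f_0$ with $f_0(v)=\|v\|$, and put
\[
f''=\frac{f(x)}{\|v\|}\big(f_0-f_0(p_i)\varphi_i\big),\qquad f'=f-f''.
\]
Then $f''(p_i)=0$, $f''(x)=f(x)$ and $\|f'\|+\|f''\|\le1+4(1+1/\eta)\le5/\eta$. This proves the claim.

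The characters $\chi$ and $\chi_0$ vanish on $f'(\bx_i)$ and $f''(\bx_i)$, respectively. By \eqref{eq:drop}, both $f'(\T)$ and $f''(\T)$ have length at most $r-1$. Now \eqref{eq:auerbach} and \eqref{eq:IH} give
\[
\|\T\|_\pi\le(5r/\eta)\Lambda^{r-2}=4000\,\omega r^2\Lambda^{r-2}\le\Lambda^{r-1}.
\]
We may therefore assume that no such mode exists.

\medskip\noindent\emph{Step 2: choosing a block.}
No character now vanishes on $\varphi_i(\bx_i)$, so this element is invertible. Divide $\bx_i$ by it and absorb the product of these elements into $\lambda$. We obtain
\[
\bx_i=p_i\otimes1+\bu_i,\qquad\bu_i\in(\ker\varphi_i)\otimes\fA,\qquad\chi_0(\bu_i)=0,\qquad\|\chi(\bu_i)\|<\eta\ \text{ for all }\chi .
\]
Let $\Psi_S$ consist of the elements of $\Psi$ supported in $S$. Write $\psi(\bu)=\sum_i\psi_i(\bu_i)\in\fA$, and set
\[
\rho(S)=\max_\chi\ \max_{\psi\in\Psi_S}|\chi(\psi(\bu))| .
\]
By Lemma \ref{lm:tangent}, adding one mode to $S$ increases $\rho$ by at most $2\eta=\delta/2$. Fix a maximal set $S$ with $\rho(S)\le\delta$. Either $S$ contains all modes, or $\rho(S)>\delta/2$.

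For $g\in\fA$, let $\T^g=\lambda(g\prod_{i\notin S}\bx_i)$. Let $\cM_k$ be the set of products $\psi^1(\bu)\cdots\psi^k(\bu)$ in which $\psi^1,\dots,\psi^k\in\Psi_S$ have pairwise disjoint supports, with $\cM_0=\{1\}$. Define the finite quantities
\[
\mu_k=\sup_{g\in\cM_k}\|\T^g\|_\pi,\qquad m_k=\sup_{g\in\cM_k}\|\T^g\|_\eps,\qquad\bar m_h=\max_{k\le h}m_k .
\]

Apply Lemma \ref{lm:newton} to an element of $\cM_k$. If $|J|=h$, multiplying out $g_J$ gives $\|\T^{g_J}\|_\eps\le2^h\bar m_h$. By \eqref{eq:drop}, the tensor $\T^{g_J}$ has length at most $r-h$. Therefore
\begin{align}
m_k&\le\sum_{h=0}^{r-1}\binom kh\delta^{k-h}2^h\bar m_h\le3^k\delta^{k-r}\bar m_{r-1}&&(k\ge r),\label{eq:mk}\\
\mu_k&\le\delta^k\mu_0+\sum_{h=1}^{r-1}\binom kh\delta^{k-h}2^h\Lambda^{r-h-1}\bar m_h&&(k\ge0),\label{eq:muk}
\end{align}
where the second inequality uses \eqref{eq:IH}.

\medskip\noindent\emph{Step 3: expanding the projective norm.}
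Expand $\prod_{i\in S}(p_i\otimes1+\bu_i)$, and let $\T_k$ be the part of $\T$ that contains exactly $k$ factors $\bu_i$ with $i\in S$. Then $\|\T_0\|_\pi\le\mu_0$.

For $k\ge1$ we decouple by a random coloring, as in \cite{AYZ}. Assign each mode of $S$ independently and uniformly to one of the classes $S_1,\dots,S_k$. A given set of $k$ modes meets every class with probability $k!/k^k\ge e^{-k}$. Extending $W_{S_l}$ linearly to coefficients in $\fA$, we get
\begin{equation}\label{eq:color}
\T_k=\frac{k^k}{k!}\,\bbE\,\lambda\Big(W_{S_1}(\bu)\cdots W_{S_k}(\bu)\prod_{i\notin S}\bx_i\Big).
\end{equation}

Fix the coloring. Since $\dim\fA\le r$, the tuple $(\bu_i)_{i\in S_l}$ lies in $E_l\otimes\fA$ for a subspace $E_l\subseteq\bigoplus_{i\in S_l}\ker\varphi_i$ of dimension at most $r$. Give $E_l$ the norm $\|\cdot\|_\Psi$. Its dual unit ball is the absolutely convex hull of the restrictions of $\Psi_{S_l}$. An Auerbach basis thus gives a sum of at most $r$ terms,
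\[
(\bu_i)_{i\in S_l}=\sum_ae_{l,a}\otimes g_{l,a},\qquad\|e_{l,a}\|_\Psi=1,
\]
where each $g_{l,a}$ lies in the absolutely convex hull of $\{\psi(\bu):\psi\in\Psi_{S_l}\}$.

The tensor inside the expectation in \eqref{eq:color} is then a sum of at most $r^k$ tensors of the form
\[
W_{S_1}(e_{1,a_1})\otimes\cdots\otimes W_{S_k}(e_{k,a_k})\otimes\T^g,
\]
with $g$ in the absolutely convex hull of $\cM_k$. By Lemma \ref{lm:tangent}, each has projective norm at most $(14\omega)^k\mu_k$. As $14e<40$, we conclude that
\begin{equation}\label{eq:expand}
\|\T\|_\pi\le\sum_{k\ge0}(40\,\omega r)^k\mu_k .
\end{equation}

\medskip\noindent\emph{Step 4: the coefficients of low degree.}
We claim that
\begin{equation}\label{eq:low}
\bar m_h\le6L^h\qquad(0\le h\le r-1).
\end{equation}
For $\psi\in\Psi_S$, let $\sigma_k(\psi)\in\fA$ be the $k$th elementary symmetric polynomial in the elements $\psi_i(\bu_i)$, $i\in S$. Contracting the modes of $S$ with $\varphi_i+s\psi_i$ gives the polynomial
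\[
F(s)=\sum_{k\ge0}s^k\,\T^{\sigma_k(\psi)} .
\]
For $0\le s\le1$ we have $s\psi\in\Psi$, so $\|F(s)\|_\eps\le e$.

The coloring identity of Step 3 also shows that $\|\T^{\sigma_k(\psi)}\|_\eps\le e^km_k$. By \eqref{eq:mk} and $9\delta<1/2$,
\[
\sum_{k>4r}\|\T^{\sigma_k(\psi)}\|_\eps\le\bar m_{r-1}\sum_{k>4r}9^k\delta^{k-r}\le\tau\,\bar m_{r-1},
\qquad\text{where }\tau=(9^4\delta^3)^r .
\]
Applying \eqref{eq:markov} a total of $h$ times to the truncation of $F$ at degree $4r$ gives
\[
\|\T^{\sigma_h(\psi)}\|_\eps\le\frac{(32r^2)^h}{h!}\,(e+\tau\bar m_{r-1})\qquad(0\le h\le r-1).
\]

Let $h\ge1$, and let $\psi^1,\dots,\psi^h\in\Psi_S$ have disjoint supports. Inclusion and exclusion isolates the monomials that meet all $h$ supports:
\[
\psi^1(\bu)\cdots\psi^h(\bu)=h^h\sum_{J\subseteq[h]}(-1)^{h-|J|}\,\sigma_h\Big(\frac1h\sum_{l\in J}\psi^l\Big).
\]
Every argument of $\sigma_h$ here lies in $\Psi_S$. Since $h^h/h!\le e^h$ and $64e<175$, we obtain
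\begin{equation}\label{eq:self}
\bar m_h\le L^h(e+\tau\bar m_{r-1})\qquad(0\le h\le r-1).
\end{equation}
Our constants satisfy $L^r\tau\le(175\cdot9^4/200^3)^r\le1/2$. Taking $h=r-1$ in \eqref{eq:self} gives $\bar m_{r-1}\le2eL^r$, so $\tau\bar m_{r-1}\le e$. Substituting this into \eqref{eq:self} proves \eqref{eq:low}.

\medskip\noindent\emph{Step 5: the constant term.}
If $S$ contains all modes, then $\mu_0=m_0\le1$. Otherwise $\rho(S)>\delta/2$. In that case there are $a\in\cM_1$ and a character $\chi$ such that $t=\chi(a)$ satisfies $\delta/2<|t|\le\delta$. Since $\chi_0(a)=0$, neither $a$ nor $a-t$ is invertible. We have
\[
\T^1=t^{-1}\big(\T^{a}-\T^{a-t}\big),
\]
and both tensors on the right have length at most $r-1$. By \eqref{eq:IH} and \eqref{eq:low},
\[
\mu_0\le\frac2\delta\,\Lambda^{r-2}\cdot3\bar m_1\le\frac{36L}{\delta}\Lambda^{r-2}=1.26\cdot10^6\,\omega r^3\Lambda^{r-2}.
\]
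In either case $\mu_0\le0.6\,\Lambda^{r-1}$.

\medskip\noindent\emph{Step 6: summation.}
Since $40\omega r\delta=1/5$, we have
\[
\sum_{k\ge h}\binom kh(40\omega r)^k\delta^{k-h}=\frac54(50\omega r)^h .
\]
Insert \eqref{eq:muk} and \eqref{eq:low} into \eqref{eq:expand}, and use $100\omega rL\le\Lambda/100$. This gives
\[
\|\T\|_\pi\le\frac54\Big(\mu_0+6\Lambda^{r-1}\sum_{h\ge1}\Big(\frac{100\,\omega rL}{\Lambda}\Big)^h\Big)
\le\frac54\Big(0.6+\frac6{99}\Big)\Lambda^{r-1}\le\Lambda^{r-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:compare}]
Note that $130^3<9^7$. Over $\bbR$, the length is at most the rank, and Proposition \ref{pr:length} gives the claim.

Over $\bbC$, we may assume that $\mrank(\T)=r$, since $\Gamma_r$ increases with $r$. Use \eqref{eq:auerbach} in each mode of the set $S$ from Lemma \ref{lm:structure}. This writes $\T$ as a sum of at most $r^{4r}$ terms. Each term is a product of unit vectors with a tensor of length at most $r$ and injective norm at most $\|\T\|_\eps$. By Proposition \ref{pr:length},
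\[
\|\T\|_\pi\le r^{4r}(130r)^{3(r-1)}\|\T\|_\eps\le(9r)^{7r}\|\T\|_\eps.\qedhere
\]
\end{proof}

Two remarks explain the choice of $\cL_r$. Both use Euclidean factors, for which $\|\T\|_F^2\le\|\T\|_\pi\|\T\|_\eps$.

First, bounded Tucker or tensor-train ranks are not enough. The tensor product of $d/2$ identity matrices of size two has all these ranks at most two. Its injective norm is $1$, and its projective norm is at least $2^{d/2}$.

Second, bounded matricization ranks are not enough over $\bbR$. The real part of $(1,\mathrm i)^{\otimes d}$ has $\mrank\le2$ and squared Frobenius norm $2^{d-1}$. Its value on the unit vectors $(\cos\theta_j,\sin\theta_j)$ is $\cos\sum_j\theta_j$. So its real injective norm is $1$, and the ratio of the two norms is at least $2^{d-1}$.

\section{Lower Bounds}\label{sec:lower}

We first show that the power of $d$ in Theorem \ref{th:compare} is optimal, and that the complex constant cannot be replaced by a polynomial in $r$. The second example is the determinant tensor, whose norms were computed by Derksen \cite{Der}. Below, $\|\cdot\|_{\ell_1}$ is the sum of the absolute values of the entries. It equals $\|\cdot\|_\pi$ for $\ell_1$ factors.

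\begin{Theorem}\label{th:sharp}
\begin{enumerate}
\item[(a)] Let each $X_i$ be $\bbR^2$ with the $\ell_1$ norm, and let $d\ge r-1$. Then
\[
\sup_{0\ne\T\in\cL_r}\frac{\|\T\|_{\ell_1}}{\|\T\|_\eps}\ge3^{1-r}\binom d{r-1}^{1/2}.
\]
\item[(b)] For every $d$, there is a tensor with complex Euclidean factors such that $\mrank(\T)\le2^d$, $\|\T\|_\eps=1$ and $\|\T\|_\pi\ge d!$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) Index the entries by $x\in\{-1,1\}^d$ and put $k=r-1$. Let $\sigma_k(x)$ be the $k$th elementary symmetric polynomial, and set $\T(x)=2^{-d}\sigma_k(x)$. The tensors $P_t(x)=2^{-d}\prod_i(1+tx_i)$ have rank one, and
\[
\T=\lim_{t\to0}\frac1{k!\,t^k}\sum_{j=0}^k(-1)^{k-j}\binom kjP_{jt}.
\]
So $\T$ lies in the closure of $\cL_r$, and by continuity it suffices to compute the ratio at $\T$.

The extreme points of the dual ball of $X_i$ are the functions $\pm1$ and $\pm x_i$. Thus $\|\T\|_\eps$ is the largest absolute Fourier--Walsh coefficient of $\sigma_k$, which is $1$. Bonami's inequality \cite{OD} states that $\|f\|_{L^4}\le3^{k/2}\|f\|_{L^2}$ for every polynomial $f$ of degree $k$ on the uniform cube. With H\"older's inequality, it gives
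\[
\|\T\|_{\ell_1}=\|\sigma_k\|_{L^1}\ge\frac{\|\sigma_k\|_{L^2}^3}{\|\sigma_k\|_{L^4}^2}\ge3^{-k}\binom dk^{1/2}.
\]

(b) Let $\T\in(\bbC^d)^{\otimes d}$ be the determinant. Laplace expansion bounds its matricization ranks by binomial coefficients $\binom dk\le2^d$. Hadamard's inequality gives $\|\T\|_\eps=1$, so $\|\T\|_\pi\ge\|\T\|_F^2=d!$.
\end{proof}

Next we compare $\widehat\A$ with arbitrary estimators $\widetilde\A=\widetilde\A(\B)$. As in \cite{LHZ}, the perturbation is deterministic. For $\xi>0$, define
\[
R_\alpha(r,\xi)=\inf_{\widetilde\A}\ \sup_{\A\in\cL_r,\ \|\Z\|_\eps\le\xi}\|\widetilde\A(\A+\Z)-\A\|_\alpha .
\]

\begin{Theorem}[Minimax error]\label{th:minimax}
Over $\bbC$, for all orders, all factors and all cross norms,
\[
\xi\le R_\alpha(r,\xi)\le2(18r)^{14r}\xi .
\]
For the real factors of Theorem \ref{th:sharp}(a) and $d\ge2r-1$,
\[
3^{1-2r}\binom d{2r-1}^{1/2}\xi\le R_{\ell_1}(r,\xi)\le2(18r)^{14r}d^{\,r-1/2}\xi .
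\]
\end{Theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{th:main}. For the lower bounds we use a two-point argument, as in \cite{LHZ}. Take distinct $\A_1,\A_2\in\cL_r$ and scale them so that $\D=\A_1-\A_2$ has $\|\D\|_\eps=2\xi$. The observation $(\A_1+\A_2)/2$ is compatible with both signals. Every estimator therefore has error at least
\[
\tfrac12\|\D\|_\alpha=\xi\,\|\D\|_\alpha/\|\D\|_\eps\ge\xi
\]
for one of them. Over $\bbR$, every element of $\cL_{2r}$ is a difference of two elements of $\cL_r$. So Theorem \ref{th:sharp}(a) applies with $2r$ in place of $r$.
\end{proof}

\section{Entrywise, Total Variation and Schatten-$q$ Bounds}\label{sec:app}

We now apply Theorem \ref{th:compare} to three families of norms. Write $C_r=(9r)^{7r}$.

\begin{Theorem}\label{th:app}
The following statements hold for every order $d$ and all dimensions.
\begin{enumerate}
\item[(a)] Let $\T$ be a complex array with $\mrank(\T)\le r$ and entries of modulus at most one. Then $\T=\sum_jc_j\mathbf U_j$ with $\sum_j|c_j|\le C_r$, where the $\mathbf U_j$ are rank-one arrays with entries of modulus one. If $\T$ is real and has real rank at most $r$, one can take rank-one sign arrays and real coefficients with $\sum_j|c_j|\le C_r\,d^{(r-1)/2}$.
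\item[(b)] Let $P$ and $Q$ each be a mixture of at most $r$ product distributions on a product of $d$ finite sets. Then there are real functions $\theta_1,\dots,\theta_d$ such that
\[
\|P-Q\|_{\ell_1}\le C_{2r}\,\Big|\bbE_P\,e^{\mathrm i\sum_j\theta_j(x_j)}-\bbE_Q\,e^{\mathrm i\sum_j\theta_j(x_j)}\Big| .
\]
\item[(c)] Let $M=\sum_{j=1}^rM_{1j}\otimes\cdots\otimes M_{dj}$ be a sum of Kronecker products of complex matrices. For $1\le q\le\infty$ and $1/p+1/q=1$, the Schatten norms satisfy
\[
\|M\|_q\le C_r\max_{\|Y_1\|_p,\dots,\|Y_d\|_p\le1}\big|\tr\big(M(Y_1\otimes\cdots\otimes Y_d)\big)\big| .
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
For (a), take $\ell_\infty$ factors. The injective norm is the largest modulus of an entry. The unit ball of each factor is the convex hull of the vectors with entries of modulus one.

For (b), take complex $\ell_1$ factors and $\T=P-Q$, which has rank at most $2r$. The injective norm is attained at extreme points of the dual balls, and these are the functions $e^{\mathrm i\theta_j}$.

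For (c), give each factor the Schatten-$q$ norm, so that the maximum displayed is $\|M\|_\eps$. Schatten norms are multiplicative on Kronecker products, so $\|M\|_q\le\|M\|_\pi$.
\end{proof}

The least total weight in the real case of (a) is the $M$-norm of Ghadermarzy, Plan and Y{\i}lmaz \cite{GPY}, which governs their error bounds for convex tensor completion. They bound it by $r^{3(d-1)/2}$. For fixed rank, part (a) replaces exponential growth in $d$ by $d^{(r-1)/2}$. This power is optimal by Theorem \ref{th:sharp}(a), because the $\ell_1$ and $\ell_\infty$ norms on $\bbR^2$ are isometric.

For $q=\infty$, part (c) says that the spectral norm of $M$ is attained, up to the factor $C_r$, on a pair of product vectors. For $q=1$ and square factors, the $Y_i$ can be taken unitary. Apply this to the difference of two quantum states that are each mixtures of $r$ product states. Measuring each subsystem in an eigenbasis of $Y_i$ then retains at least a fraction $1/C_{2r}$ of their trace distance. For unrestricted states, the guarantees for such local measurements decay exponentially with the number of subsystems \cite{LW}.

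\section{Discussions}\label{sec:disc}

The gap-free principle of \cite{LHZ} extends to tensors of every order and to all cross norms. Over $\bbC$ the order does not enter the bound. Over $\bbR$ it enters through an explicit power, which cannot be reduced.

Theorem \ref{th:compare} also covers approximately low-rank signals. Let $\A$ be arbitrary, and let $\widehat\A$ minimize $\|\B-\cdot\|_\eps$ over $\cL_r$. Every $\A'\in\cL_r$ satisfies $\|\widehat\A-\A'\|_\eps\le2\|\A-\A'\|_\alpha+2\|\Z\|_\eps$. Hence
\[
\|\widehat\A-\A\|_\alpha\le(1+2\Gamma_{2r})\inf_{\A'\in\cL_r}\|\A-\A'\|_\alpha+2\Gamma_{2r}\|\Z\|_\eps .
\]
With $\Z=0$, this is an approximate Eckart--Young--Mirsky theorem for tensors. One approximation is simultaneously near-optimal in all cross norms, and over $\bbC$ the factor depends only on $r$.

Two questions remain. The first is the dependence on the rank. The best complex constant in Theorem \ref{th:compare} lies between $r^{c\log\log r}$, for an absolute $c>0$ and large $r$, and $(9r)^{7r}$. Our bound improves on \eqref{eq:naive2} only when $d$ exceeds a constant multiple of $r$, and we do not expect it to be optimal for particular norms. The second question is computational. The results determine what the data allow one to recover, but they give no efficient algorithm for finding $\widehat\A$.

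\end{document}
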